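# ISOTONIC REGRESSION WITH LOG-CONCAVE, BINOMIAL OR POISSON DATA IS LOCALLY MINIMAX, UP TO A UNIVERSAL CONSTANT, IN EVERY MONOTONE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondecreasing function is observed at ordered design points. The responses are independent, and they are binomial, Poisson, or subject to additive errors with known log-concave densities. We prove that the isotonic maximum likelihood estimator is locally minimax, up to a universal constant, at every nondecreasing function, at every level of accuracy, and in every norm that is monotone in the absolute errors at the design points. After truncation to a band between two nondecreasing functions, it is minimax over that band up to a universal constant, simultaneously for all such norms and all their moments. The bounds hold for every sample size and have no logarithmic factors. Explicit minimax rates follow for location models.

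*Key words and phrases.* Isotonic regression, local minimax risk, general loss, Assouad's lemma, stochastic domination.

## 1. Introduction

Let $y_1,\dots,y_n$ be independent with densities $p_i(y|f(t_i))$, where $t_1<\dots<t_n$ and $f$ is nondecreasing. We identify $f$ with the vector of its values $f_i\equiv f(t_i)$. The isotonic maximum likelihood estimator (MLE) is

$$\hat f\in\arg\max\Big\{\sum_{i=1}^n\log p_i(y_i|f_i):\ f_1\le\dots\le f_n\Big\}.\tag{1.1}$$

For i.i.d. normal errors it is the least squares estimator (LSE). Its definition involves no tuning parameter and no choice of loss.

Zhang (2002) bounded the risk of (1.1) under general average losses $n^{-1}\sum_iL(\hat f_i-f_i)$. He showed that the bounds have the right worst-case order for the LSE and the $\ell_p$ losses with $p<3$. This suggests a broader question: for which losses, which likelihoods and which $f$ is (1.1) optimal?

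We give one answer for a large family of such problems. Call a seminorm on $\mathbb R^n$ a *monotone norm* if $\|u\|\le\|v\|$ whenever $|u_i|\le|v_i|$ for all $i$. Examples are the error at a point, weighted $\ell_p$ and supremum norms, Orlicz and Lorentz norms, the sum of the $k$ largest errors, and the largest mean absolute error over any collection of subgroups.

Suppose that the data are binomial or Poisson, or have additive errors with known log-concave densities, not necessarily equal. We prove that there is a universal $c>0$ such that, for every nondecreasing $f$, every monotone norm and every $x>0$,

$$\inf_T\ \sup_{g\uparrow,\ \|g-f\|\le x}P_g\{\|T-g\|\ge cx\}\ \ge\ c\,P_f\{\|\hat f-f\|\ge x\}.\tag{1.2}$$

The infimum is over all estimators. Thus a statistician who is told the norm, and is told that the truth lies within $x$ of $f$, still makes errors of order $x$ at least a constant fraction as often as the MLE does at $f$. For the same models, we also prove that the truncated MLE is minimax up to universal constants over every band, for all monotone norms and all even average losses that increase with the error.

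Earlier optimality results concern particular losses. Bounds in $\ell_2$ are due to van de Geer (1990), Meyer and Woodroofe (2000), Zhang (2002) and Bellec (2018), among others. Chatterjee, Guntuboyina and Sen (2015) proved local minimax optimality of the LSE in $\ell_2$ for two families of signals, up to logarithmic factors and with neighborhoods in the supremum norm. Shang (2026) gave a sharp instance-specific rate for the LSE, and Baraud (2026) studied its robustness to heteroscedasticity. Cator (2011) established adaptive optimality at a point, and Birgé (1989) bounded the $L_1$ risk of the Grenander estimator within a constant of the minimax risk. For other norms, see the limit theorems of Durot (2007) and Durot, Kulikov and Lopuhaä (2012), and the contraction bounds of Yang and Barber (2019).

We know of no earlier result that covers all monotone norms, even for normal errors. Simultaneous optimality is not automatic. Over certain Besov classes, no estimator attains both the global and the pointwise minimax rates [Cai, Low and Zhao (2007)].

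Zhang's argument attaches a local scale to each design point and counts the points of each scale. This suffices for average losses, which depend only on the marginal laws of the errors. A general monotone norm depends on their joint law, and it may be governed by rare large errors of many sizes at once. We therefore dominate the whole error vector by a chain of independent excursions with exponential tails. From these excursions we build a random hypercube of alternatives, on which any estimator must reproduce a fixed fraction of the errors of the MLE.

Section 2 states the main theorems, and Sections 3 and 4 prove them. Section 5 gives explicit rates. Inequalities, absolute values, maxima and minima of vectors are understood coordinatewise.

## 2. Risk bounds for the MLE

Let $\Theta\subseteq\mathbb R$ be a closed interval, and let $p_i(y|\theta)$, $\theta\in\Theta$, be densities with respect to a measure $\mu_i$ on $\mathbb R$. Define

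$$H_i(\theta,\theta')\equiv-\log\int\sqrt{p_i(y|\theta)\,p_i(y|\theta')}\,d\mu_i(y).$$

We use three conditions, each for every $i$.

**(A)** The function $\theta\mapsto\log p_i(y|\theta)\in[-\infty,\infty)$ is concave.

**(B)** Likelihood ratios are monotone: $p_i(y|\theta')p_i(y'|\theta)\le p_i(y|\theta)p_i(y'|\theta')$ for $y<y'$ and $\theta<\theta'$.

**(C)** The function $\theta'\mapsto H_i(\theta,\theta')\in[0,\infty]$ is convex, continuous, and positive for $\theta'\ne\theta$.

These conditions hold in the following models.

- *Location.* Here $y_i=f_i+\varepsilon_i$, $\Theta=\mathbb R$, and $\varepsilon_i$ has an upper semicontinuous log-concave density. Convexity in (C) follows from Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. Normal, Laplace, logistic, uniform and exponential errors are included.
- *Binomial.* Here $y_i\sim\mathrm{Bin}(m_i,f_i)$, $\Theta=[0,1]$, and $H_i=-m_i\log\{\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}\}$. This covers isotonic calibration and current status data, conditionally on the design.
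- *Poisson.* Here $y_i$ has mean $w_if_i$ with known $w_i>0$, $\Theta=[0,\infty)$, and $H_i=w_i(\sqrt\theta-\sqrt{\theta'})^2/2$.

Since $H_i$ is symmetric, (C) implies that $H_i(\theta,\theta')$ can only increase when the interval between its arguments is enlarged. It also gives

$$H_i\big(\theta,\theta+\gamma(\theta'-\theta)\big)\le\gamma H_i(\theta,\theta'),\qquad 0<\gamma\le1.\tag{2.1}$$

Let $\mathcal M$ be the set of nondecreasing vectors in $\Theta^n$, and let $\hat f$ be any measurable maximizer of the likelihood over $\mathcal M$. We assume that one exists, as it does in the three models above. Let $b^-\le b^+$ be nondecreasing vectors with entries in $\Theta\cup\{-\infty\}$ and $\Theta\cup\{\infty\}$, respectively. Define the *band* and the *truncated MLE* by

$$K\equiv\{f\in\mathcal M:b^-\le f\le b^+\},\qquad\tilde f\equiv b^-\vee(\hat f\wedge b^+).$$

The choice $b^\pm\equiv\pm\infty$ gives $K=\mathcal M$ and $\tilde f=\hat f$.

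**THEOREM 2.1.** *There is a universal constant $c>0$ with the following property. Suppose that the $y_i$ are independent and that* (A)–(C) *hold. Then, for every band $K$, every $f\in K$, every monotone norm and every $x>0$,*

$$\inf_T\ \sup_{g\in K,\ \|g-f\|\le x}P_g\{\|T-g\|\ge cx\}\ \ge\ c\,P_f\{\|\tilde f-f\|\ge x\}.\tag{2.2}$$

In the next theorem a single prior serves all losses. Let $L_1,\dots,L_n:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\Psi:[0,\infty)^n\to[0,\infty)$ be convex and nondecreasing. Define

$$\ell_\gamma(u)\equiv\Psi\big(\gamma L_1(|u_1|),\dots,\gamma L_n(|u_n|)\big),\qquad\gamma>0.\tag{2.3}$$

**THEOREM 2.2.** *There is a universal constant $c>0$ with the following property. Under the assumptions of Theorem* 2.1, *for every band $K$ and every $f\in K$ there is a prior $\pi$ on $K$ such that*

$$E_f\,\ell_c\big(c(\tilde f-f)\big)\le\int E_g\,\ell_1(T-g)\,\pi(dg)\tag{2.4}$$

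*for all losses* (2.3) *and all estimators $T$. In particular, for every monotone norm and $1\le q<\infty$,*

$$\sup_{f\in K}\big(E_f\|\tilde f-f\|^q\big)^{1/q}\le c^{-2}\inf_T\sup_{f\in K}\big(E_f\|T-f\|^q\big)^{1/q},\tag{2.5}$$

*and for every nondecreasing $L\ge0$,*

$$\sup_{f\in K}\sum_{i=1}^nE_fL\big(c|\tilde f_i-f_i|\big)\le c^{-1}\inf_T\sup_{f\in K}\sum_{i=1}^nE_fL\big(|T_i-f_i|\big).\tag{2.6}$$

The proofs allow $c=10^{-8}$ in both theorems. We have not tried to improve this value.

**REMARK 2.1.** Consider i.i.d. $N(0,\sigma^2)$ errors and let $r^2\equiv E_f\|\hat f-f\|_2^2$. The loss $\|\hat f-f\|_2$ is a 1-Lipschitz function of the data and is at least $|\sum_i\varepsilon_i|/\sqrt n$. Its median is therefore at least a universal multiple of $r$. By (2.2), the minimax squared error over $\{g\in\mathcal M:\|g-f\|_2\le r\}$ is of exact order $r^2$, for every $f\in\mathcal M$.

**REMARK 2.2.** The analysis of $\tilde f$ uses the law of the data only through independence and inequality (4.5) below. Suppose that the errors are independent with $Ee^{s\varepsilon_i}\le e^{\sigma_i^2s^2/2}$ for all $s$. Then (4.5) holds for the $N(\theta,\sigma_i^2)$ likelihoods. Hence the weighted LSE satisfies (2.2) and (2.4)–(2.6), with the terms involving $T$ computed in the normal model.

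**REMARK 2.3.** The restrictions on the norm, the order and the class cannot simply be dropped. Take standard normal errors.

- Let $f$ consist of $n/2$ widely separated tied pairs. In the seminorm $|\sum_j(u_{2j}-u_{2j-1})|$, which is not monotone, the error of the LSE is of order $n$. The error of the raw data is of order $\sqrt n$ for every $f$.
- Under the partial order $f_1\le f_i$, $i\ge2$, the LSE of $f_1$ has unbounded risk as $n\to\infty$ [Lee (1988)], while $y_1$ has bounded risk.
- The LSE is not minimax over the nonconvex class of nondecreasing vectors with a fixed number of pieces [Gao, Han and Zhang (2020)].

## 3. Proofs of Theorems 2.1 and 2.2

Write $H(g,g')\equiv\sum_iH_i(g_i,g_i')$. A *cube* consists of a base $g$, vectors $\Delta_1,\dots,\Delta_m$ supported on disjoint nonempty intervals of indices, and costs $x_1,\dots,x_m\in[0,\infty]$, such that

$$g_\omega\equiv g+\sum_k\omega_k\Delta_k\in K\quad\text{for all }\omega\in\{0,1\}^m,\qquad x_k\ge2H(g,g+\Delta_k).$$

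Its *error vector* is

$$S\equiv\sum_kB_k|\Delta_k|,\qquad B_k\text{ independent Bernoulli}(e^{-x_k}).$$

For a random cube, this describes the law of $S$ given the cube. Lemma A.2 shows that no estimator can do much better than $S$ on the vertices $g_\omega$. The main step is to show that the MLE does not do much worse.

Write $U\preceq U'$ if $E\Phi(U)\le E\Phi(U')$ for every nonnegative nondecreasing Borel function $\Phi$. Fix $\kappa\equiv1/800$ and $\beta\equiv1/120$.

**PROPOSITION 3.1.** *Under the assumptions of Theorem* 2.1, *let $f\in K$. There are a fixed vector $d\ge0$ and a random vector $Y\ge0$ with the following properties.*

(i) *Under $P_f$, $(\tilde f-f)_+\preceq4d+2Y$.*

(ii) *For each $0<\gamma\le1$ there is a cube whose vertices lie between $f$ and $f+\gamma d$, and whose error vector satisfies $P\{S_i\ge\kappa\gamma d_i\}\ge\beta$ for all $i$.*

(iii) *There is a random cube with a fixed base $g$, $f\le g\le f+2d$, whose error vector can be defined jointly with $Y$ so that $P\{S_i\ge\kappa Y_i\mid Y\}\ge\beta$ for all $i$.*

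The proposition is proved in Section 4. Conditions (A)–(C) are preserved when we reverse the indices and change the signs of $y$ and $\theta$. Hence the mirror image of the proposition holds for $(\tilde f-f)_-$.

**PROOF OF THEOREM 2.1.** Let $2w\equiv P_f\{\|\tilde f-f\|\ge x\}$, and assume $w>0$. By symmetry we may suppose that $P_f\{\|(\tilde f-f)_+\|\ge x/2\}\ge w$. Set $t\equiv\kappa\beta x/32$ and $w'\equiv\beta w/2$. We shall find a cube whose vertices are within $x$ of $f$ and for which

$$P\{\|S\|\ge t/2\}\ge w'/2.\tag{3.1}$$

Suppose first that $\|d\|\ge x/16$. Use (ii) with $\|\gamma d\|=x/16$. Lemma A.1 gives $P\{\|S\|\ge t\}\ge\beta/2$, so this cube will do.

Suppose next that $\|d\|<x/16$. By (i), $P\{\|Y\|\ge x/8\}\ge w$. By (iii) and Lemma A.1, applied conditionally on $Y$, we have $P\{\|S\|\ge t\}\ge w'$. The same inequality then holds for some realization of the random cube. Lemma A.3 turns that realization into a cube with base $g$ and diameter at most $2t$ which satisfies (3.1). Its vertices are within $2\|d\|+2t\le x$ of $f$.

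In either case, Lemma A.2 gives $\max_\omega P_{g_\omega}\{\|T-g_\omega\|\ge t/16\}\ge w'/16$ for every $T$. This proves (2.2). $\square$

**PROOF OF THEOREM 2.2.** By the monotonicity of $L_i$ and the convexity of $\Psi$,

$$\ell_{\gamma/2}(u)\le\tfrac12\{\ell_\gamma(u')+\ell_\gamma(u'')\}\qquad\text{if }|u|\le|u'|\vee|u''|.\tag{3.2}$$

Let $S'$ be the error vector in (ii) with $\gamma=1$, and let $S''$ be the one in (iii). Since $4d+2Y\le8(d\vee Y)$, part (i), (3.2) and Lemma A.1 give

$$\begin{aligned}E_f\,\ell_{\beta/8}\big(\kappa(\tilde f-f)_+/16\big)&\le\tfrac12\big\{\ell_{\beta/4}(\kappa d/2)+E\ell_{\beta/4}(\kappa Y/2)\big\}\\&\le\tfrac12\big\{E\ell_{1/4}(S'/2)+E\ell_{1/4}(S''/2)\big\}.\end{aligned}$$

The negative part yields two more cubes. Choose one of the four with equal probabilities, and let $S^*$ be its error vector. Another use of (3.2) gives

$$E_f\,\ell_{\beta/16}\big(\kappa(\tilde f-f)/16\big)\le E\ell_{1/4}(S^*/2).\tag{3.3}$$

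Let $\pi$ be the law of a uniformly chosen vertex of this random cube. It does not depend on the loss. Now (2.4) follows from (3.3) and Lemma A.2, applied conditionally on the cube.

For (2.5), take $\Psi=\|\cdot\|^q$ and $L_i(z)=z$. For (2.6), let $\Psi$ be the sum of the coordinates. $\square$

## 4. Excursions of the MLE

This section proves Proposition 3.1. Fix $f\in K$, and write $b\equiv b^+$ and $\theta^*\equiv\sup\Theta$. Probabilities involving the data are computed under $P_f$.

*Cells.* Let $A$ be a finite nondecreasing vector with $A\ge f$. Starting from $s_1\equiv1$, define

$$a_k\equiv A(s_k),\qquad s_{k+1}\equiv\min\{i>s_k:A(i)-f_i>2(a_k-f_i)\}.$$

If there is no such $i$, put $s_{k+1}\equiv n+1$ and stop. The *cells* of $A$ are $I_k\equiv[s_k,e_k]$, where $e_k\equiv s_{k+1}-1$. By construction,

$$0\le A(i)-f_i\le2(a_k-f_i),\qquad i\in I_k.\tag{4.1}$$

If cell $k+1$ exists, then the monotonicity of $f$ gives

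$$a_{k+1}-f_i>2(a_k-f_i)\ \text{ for }i\ge s_{k+1},\qquad a_{k+1}-a_k>\tfrac12(a_{k+1}-f_{s_{k+1}}).\tag{4.2}$$

We apply this construction to the envelope

$$A_\lambda(j)\equiv\sup\{\theta\in\Theta:\mathcal E(j,\theta)\le\lambda\},\qquad\mathcal E(j,\theta)\equiv\sum_{i\ge j}H_i(f_i,f_i\vee\theta),\qquad\lambda>0.$$

This envelope plays the role of the local scales in Zhang (2002). By (C), it is finite and nondecreasing, and $A_\lambda(j)>f_j$ unless $f_j=\theta^*$. Also $\mathcal E(j,A_\lambda(j))\le\lambda$, with equality if $A_\lambda(j)<\theta^*$.

Until further notice, $I_k$ and $a_k$ refer to $A_{60}$. Let $\bar f$ equal $a_k$ on $I_k$. Let $N$ be the number of cells with $a_k<\theta^*$, and put $a_{N+1}\equiv\theta^*$. There is at most one further cell, and $\bar f=\theta^*$ on it.

For $k\le N$, (4.1) shows that $f_i<a_k$ on $I_k$. Moreover,

$$30\le\sum_{i\in I_k}H_i(f_i,a_k)\le60.\tag{4.3}$$

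Indeed, $\mathcal E(s_k,a_k)=60$. If cell $k+1$ exists, (4.2) and (2.1) give $\mathcal E(s_{k+1},a_k)\le\mathcal E(s_{k+1},a_{k+1})/2\le30$.

*Likelihood ratios.* Let $\Lambda_i(\alpha)\equiv p_i(y_i|\alpha)/p_i(y_i|f_i)$. Suppose that $s$ is the first index with $\hat f_s\ge\alpha$. We claim that

$$\prod_{i=s}^e\Lambda_i(\alpha)\ge1\qquad\text{for every }e\ge s\text{ with }f_e<\alpha.\tag{4.4}$$

Put $h_i\equiv\alpha-f_i$ on $[s,e]$ and $h_i\equiv0$ elsewhere. Since $h$ is nonincreasing on $[s,e]$, we have $\hat f-\delta h\in\mathcal M$ for small $\delta>0$. With $\phi_i\equiv\log p_i(y_i|\cdot)$, the optimality of $\hat f$ and (A) give

$$0\le\sum_{i=s}^e\{\phi_i(\hat f_i)-\phi_i(\hat f_i-\delta h_i)\}\le\delta\sum_{i=s}^e\{\phi_i(\alpha)-\phi_i(f_i)\}.$$

The second inequality compares the slopes of two chords of $\phi_i$. This proves (4.4).

Next, we have

$$E\Lambda_i^{1/2}(\alpha)\le e^{-H_i(f_i,\alpha)}.\tag{4.5}$$

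Thus $\prod_{i=s}^e\Lambda_i^{1/2}(\alpha)e^{H_i(f_i,\alpha)}$ is a nonnegative supermartingale as $s$ decreases. A factor with $H_i=\infty$ is read as zero, since then $\Lambda_i=0$ a.s. The maximal inequality gives, for fixed $e$, $\alpha$ and $z$,

$$P\Big\{\text{for some }s\le e,\ \prod_{i=s}^e\Lambda_i(\alpha)\ge1\text{ and }\sum_{i=s}^eH_i(f_i,\alpha)\ge z\Big\}\le e^{-z}.\tag{4.6}$$

*A majorant of the MLE.* For $k\le N$ and integers $\nu\ge0$, set

$$\alpha_{k,\nu}\equiv f_{e_k}+2^\nu(a_k-f_{e_k}).$$

Call $\alpha_{k,\nu}$ a *level of type $k$* if it is less than $a_{k+1}$. In particular, $a_k=\alpha_{k,0}$ is a level. Every level satisfies

$$H_{e_k}(f_{e_k},\alpha_{k,\nu})\ge60(\nu-1).\tag{4.7}$$

To see this, let $\nu\ge2$. By (4.1), $A_{60}(e_k)\le\alpha_{k,1}<\theta^*$, so $\mathcal E(e_k,\alpha_{k,1})\ge60$. Then (2.1) gives $\mathcal E(e_k,\alpha_{k,\nu})\ge60\cdot2^{\nu-1}$. The terms with $i>e_k$ contribute at most 60, because $\alpha_{k,\nu}<a_{k+1}$.

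Call $s\le e_k$ a *start* for a level $\alpha$ of type $k$ if $\prod_{i=s}^e\Lambda_i(\alpha)\ge1$ for all $e\in[s,e_k]$. By (B), this is an increasing event in $y_s,\dots,y_{e_k}$. By (4.6), (4.7) and the Borel–Cantelli lemma, a.s. only finitely many levels have a start.

For $k\le N+1$ and $i\ge s_k$, let $W_i^k$ be the largest of $\bar f_i$ and the levels that have a start in $[s_k,i]$. Then $W^k$ is a nondecreasing vector, and it is a nondecreasing function of $y_{s_k},\dots,y_n$. We claim that

$$\hat f-f\le2(W^1-f).\tag{4.8}$$

This is clear where $\bar f_i=\theta^*$. Elsewhere, $W_i^1$ is a level $\alpha_{k,\nu}$ with $i\le e_k$. Put $\alpha\equiv\alpha_{k,\nu+1}\wedge a_{k+1}$. Then $\alpha>W_i^1$ and $\alpha-f_i\le2(W_i^1-f_i)$. If $\hat f_i>\alpha$, then $\alpha<\theta^*$, so $\alpha$ is a level of type $k$ or $k+1$. By (4.4) it has a start in $[1,i]$, which contradicts $\alpha>W_i^1$. This proves (4.8).

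For $k\le N$, define

$$m_k\equiv\min\{m\ge k:W^k_{e_m}<a_{m+1}\}\le N.$$

The *excursion* $Z_k$ is the restriction of $W^k$ to $[s_k,e_{m_k}]$. Its *size* is

$$X(Z_k)\equiv\sum_{i=s_k}^{e_{m_k}}H_i(f_i,W_i^k)\ge30(m_k-k+1),\tag{4.9}$$

where the inequality follows from (4.3).

**LEMMA 4.1.** *For $k\le N$ and $x>0$, $P\{X(Z_k)\ge x\}\le e^{30-x/4}$. Consequently, $Ee^{X(Z_k)/200}\le2$.*

**PROOF.** Write $W$, $m$ and $X$ for $W^k$, $m_k$ and $X(Z_k)$. For $k\le l\le m$, let $\nu_l$ be the largest $\nu$ such that $\alpha_{l,\nu}$ is a level of type $l$ taken by $Z_k$. Put $\nu_l\equiv0$ if there is none. All values of $Z_k$ are among the

$$r\equiv\sum_{l=k}^m(\nu_l+1)$$

levels $\alpha_{l,\nu}$ with $\nu\le\nu_l$. A level of type $l$ can be taken only at indices $i\le e_l$, so $W_{e_l}\ge\alpha_{l,\nu_l}$. Therefore (4.7) and (4.9) give

$$r\le2(m-k+1)+X/60\le X/12.\tag{4.10}$$

Each value $\alpha>a_k$ of $Z_k$ is taken on an interval, and the first index $s$ of this interval is a start for $\alpha$. This is immediate if $\alpha>\bar f_s$. The only other possibility is $\alpha=a_l$ with $s\in I_l$ and $k<l\le m$. It is excluded because $W_{e_{l-1}}\ge a_l$ by the definition of $m$.

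Let $n_\alpha$ be the integer part of the sum of $H_i(f_i,\alpha)$ over this interval. It is a.s. finite. Put $n_\alpha\equiv0$ for $\alpha=a_k$ and for those of the $r$ levels that are not taken. The value $a_k$ contributes at most 60 to $X$, so

$$X\le60+r+\sum_\alpha n_\alpha.\tag{4.11}$$

We show that a fixed configuration $(m,(\nu_l),(n_\alpha))$ has probability at most $\exp(-\sum_\alpha n_\alpha)$. List the levels with $n_\alpha\ge1$ as $\alpha_1>\alpha_2>\cdots$, and let $l_j$ be the type of $\alpha_j$. Read the data from right to left, starting with $\tau_0\equiv n+1$. Given $\tau_{j-1}$, put $e\equiv(\tau_{j-1}-1)\wedge e_{l_j}$, and let $\tau_j$ be the largest $s\le e$ such that

$$\prod_{i=s}^e\Lambda_i(\alpha_j)\ge1,\qquad\sum_{i=s}^eH_i(f_i,\alpha_j)\ge n_{\alpha_j}.$$

Suppose that the configuration occurs, with $W=\alpha_j$ exactly on $[u_j,v_j]$. By induction, $\tau_j$ exists and $\tau_j\ge u_j$. Indeed, the induction hypothesis gives $e\ge v_j$, so the start $u_j$ satisfies both requirements. The $\tau_j$ are stopping times for the reversed data. By (4.6), the conditional probability that $\tau_j$ exists, given the data from $\tau_{j-1}$ onward, is at most $e^{-n_{\alpha_j}}$. This proves the bound for a configuration.

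For a given $r$, there are at most $2^r$ choices of $(m,(\nu_l))$. If $X\ge x$, then $X\ge x/2+6r$ by (4.10), and so $\sum_\alpha n_\alpha\ge x/2+5r-60$ by (4.11). Hence

$$P\{X\ge x\}\le\sum_{r\ge1}2^re^{-(x/2+5r-60)/2}(1-e^{-1/2})^{-r}\le e^{30-x/4},$$

since $2e^{-5/2}/(1-e^{-1/2})<1/2$. Finally, $Ee^{X/200}\le e^{0.6}/0.98<2$. $\square$

Let $Z_1',\dots,Z_N'$ be independent, with $Z_k'$ distributed as $Z_k$ and ending in cell $m_k'$. Define $R^{N+1}\equiv\bar f$ on $[s_{N+1},n]$, a range that may be empty. Recursively, let $R^k$ be $Z_k'$ followed by $R^{m_k'+1}$.

**LEMMA 4.2.** *For every $k\le N+1$, $W^k\preceq R^k$.*

**PROOF.** We use backward induction. The case $k=N+1$ is an equality.

For $k\le m\le N$, let $F_m$ be the event that no level $\alpha\ge a_{m+1}$ has a start in $[s_k,e_m]$. This is a decreasing event. Let $V^m$ be the vector on $[s_k,e_m]$ defined in the same way as $W^k$, but using only levels below $a_{m+1}$. It depends only on $y_{s_k},\dots,y_{e_m}$.

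On $F_m$, the vector $W^k$ consists of $V^m$ followed by $W^{m+1}$. Also $\{m_k=m\}=F_m\cap G_m$, where

$$G_m\equiv\{V^m_{e_l}\ge a_{l+1}\text{ for }k\le l<m\}.$$

Condition on $y_{s_k},\dots,y_{e_m}$, and let $\Phi\ge0$ be nondecreasing. As functions of the remaining observations, $\mathbf 1_{F_m}$ is nonincreasing and $\Phi(V^m,W^{m+1})$ is nondecreasing. Such functions of independent variables have nonpositive covariance [Harris (1960)]. Together with the induction hypothesis, this gives

$$E\,\mathbf 1_{G_m\cap F_m}\Phi(V^m,W^{m+1})\le E\,\mathbf 1_{G_m\cap F_m}\Phi(V^m,R^{m+1}),$$

with $R^{m+1}$ independent of the data. Summing over $m$ yields $E\Phi(W^k)\le E\Phi(R^k)$. $\square$

**PROOF OF PROPOSITION 3.1.** Let $I_k^\circ$ and $a_k^\circ$ be the cells and their values for the vector $A_{60}\wedge b$. Define

$$d_i\equiv a_k^\circ-f_i\ \ (i\in I_k^\circ),\qquad g\equiv\bar f\wedge b,\qquad Y\equiv(R^1\wedge b)-g.$$

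Then $g\in K$, and (4.1) gives $f\le g\le A_{60}\wedge b\le f+2d$. By (4.8) and Lemma 4.2,

$$(\tilde f-f)_+\le2\{(W^1\wedge b)-f\}\preceq2(g-f)+2Y.$$

This proves (i).

For (ii), take the base $f+\gamma d$ and the vectors $\Delta_k\equiv-\kappa\gamma d\,\mathbf 1_{I_k^\circ}$. First let $\gamma=1$. On $I_k^\circ$, each vertex is nondecreasing and lies between $f$ and $a_k^\circ\le b$. For $k\ge2$, it is at least $a_{k-1}^\circ$ there, by (4.2) and $\kappa\le1/2$. So the vertices belong to $K$. By convexity of $K$, the same holds for all $\gamma\le1$.

By (2.1), we may take every cost equal to $120\kappa$. Since $e^{-120\kappa}\ge\beta$, this proves (ii).

For (iii), the excursions of $R^1$ cannot be used directly. A large $\Delta_k$ is rarely missed by an estimator, so it rarely appears in the error vector. We compensate by proposing large excursions more often.

Let $\eta_k$ be Bernoulli$(1/60)$. Let $C_k'$ be either empty or an excursion, with

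$$P\{C_k'=z\}=\tfrac1{59}\big(e^{X(z)/400}-1\big)P\{Z_k=z\}.$$

Excursions take countably many values, and these probabilities sum to less than one by Lemma 4.1. Take all the $\eta_k$, $C_k'$ and $Z_k'$ independent. Put $C_k\equiv Z_k'$ if $\eta_k=1$, and $C_k\equiv C_k'$ otherwise. Then

$$P\{C_k=z\}=\tfrac1{60}e^{X(z)/400}P\{Z_k=z\},\qquad P\{\eta_k=1\mid C_k=z\}=e^{-X(z)/400}.\tag{4.12}$$

*Accept* $k$ if $C_k$ is nonempty and no $C_l$ with $l<k$ extends into $I_k$. The accepted excursions occupy disjoint intervals. For accepted $k$, put $\Delta_k\equiv\kappa\{(C_k\wedge b)-g\}$ on the interval of $C_k$, and zero elsewhere.

An excursion that ends in cell $m$ lies between $\bar f$ and $a_{m+1}$. So replacing $\bar f$ by any collection of accepted excursions gives a nondecreasing vector. Taking its minimum with $b$, and then a convex combination with $g$, shows that every $g+\sum_k\omega_k\Delta_k$ belongs to $K$. Moreover, by (2.1),

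$$2H(g,g+\Delta_k)\le2\kappa X(C_k)=X(C_k)/400.$$

We have therefore defined a random cube with base $g$ and costs $X(C_k)/400$. By (4.12),

$$S\equiv\sum_{k\text{ accepted}}\eta_k\Delta_k$$

has the law of its error vector, given $C_1,\dots,C_N$.

It remains to compare $S$ with $Y$. By (4.9), (4.12) and Lemma 4.1,

$$\sum_{l<k}P\{C_l\text{ extends into }I_k\}\le\frac2{60}\sum_{j\ge1}e^{-30j/400}<\frac12.\tag{4.13}$$

Condition on the indices $k$ used in the construction of $R^1$, and on their excursions $Z_k'$. This determines $Y$. All the other variables $Z_l'$, $\eta_l$ and $C_l'$ remain independent with their original laws.

Fix a used index $k$. If $l<k$ is also used, then $Z_l'$ ends before $I_k$, so $C_l$ can extend into $I_k$ only through $C_l'$. Hence (4.13) also holds conditionally. With conditional probability at least $1/120$, therefore, $\eta_k=1$ and $k$ is accepted. In that event $S=\kappa Y$ on the interval of $Z_k'$. Since $Y$ vanishes outside these intervals, (iii) follows. $\square$

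## 5. Explicit rates in location models

Let $y_i=f_i+\varepsilon_i$, where the errors are independent with known log-concave densities. Write $H_i(h)\equiv H_i(0,h)$, and let $\tilde f$ be the MLE truncated to

$$K_V\equiv\{f\in\mathcal M:0\le f\le V\},\qquad V>0.$$

In the statements below, $\asymp$ means equality up to universal factors. The first result shows that staircases are least favorable, up to such factors, for every monotone norm.

**THEOREM 5.1.** *In this location model, for every monotone norm and $1\le q<\infty$,*

$$\begin{aligned}\sup_{f\in K_V}\big(E_f\|\tilde f-f\|^q\big)^{1/q}&\asymp\inf_T\sup_{f\in K_V}\big(E_f\|T-f\|^q\big)^{1/q}\\&\asymp\sup\Big(E\Big\|\sum_jB_jh_j\mathbf 1_{J_j}\Big\|^q\Big)^{1/q}.\end{aligned}\tag{5.1}$$

*The last supremum is over disjoint intervals $J_j$ and heights $h_j>0$ with $\sum_jh_j\le V$. The $B_j$ are independent Bernoulli variables with means $\exp\{-\sum_{i\in J_j}H_i(h_j)\}$.*

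**PROOF.** Given the intervals and heights, let $g_i$ be the sum of those $h_j$ for which $J_j$ lies strictly to the left of $i$. Take $\Delta_j\equiv(h_j/2)\mathbf 1_{J_j}$. By (2.1), this is a cube with costs $\sum_{i\in J_j}H_i(h_j)$. By Lemma A.2, the minimax risk is at least $1/16$ times the last expression in (5.1).

Conversely, (3.3) bounds the risk of $\tilde f$ by a universal multiple of the supremum of $(E\|S\|^q)^{1/q}$ over all cubes. Fix a cube, number its intervals from left to right, and extend each $\Delta_k$ by zero to the indices $0$ and $n+1$. The sum of the $\Delta_k$ over even $k$ is a difference of two members of $K_V$, and so is the sum over odd $k$. Each has total variation at most $4V$. Hence the total variations of the $|\Delta_k|$ add up to at most $8V$.

Working from left to right, cut the support of each $\Delta_k$ into maximal intervals $J_j$ on which $|\Delta_k|$ stays in $[z_j/2,2z_j]$. Here $z_j$ is the value of $|\Delta_k|$ at the first point of $J_j$. Leaving this range requires variation at least $z_j/2$, so $\sum_jz_j\le16V$.

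Put $h_j\equiv z_j/16$. Then $h_j\le|\Delta_k|\le32h_j$ on $J_j$. All the $B_j$ belonging to $\Delta_k$ equal one with probability at least $e^{-x_k}$, independently for different $k$. Therefore $S\preceq32\sum_jB_jh_j\mathbf 1_{J_j}$, which completes the proof. $\square$

For identically distributed errors, write $H(h)\equiv H_i(h)$. Define $h_p^*>0$ by $H(h_p^*)=p$, and set

$$\rho_p(V)\equiv\sup_{0<h\le V\wedge h_p^*}h\Big\{1+\frac{nhH(h)}{pV}\Big\}^{-1/p}.\tag{5.2}$$

**THEOREM 5.2.** *Let the errors be i.i.d. with a known log-concave density, and let $1\le p<\infty$.*

(i) *With constants that do not depend on $p$ or on the density,*

$$\inf_T\sup_{f\in K_V}\Big(\frac1n\sum_{i=1}^nE_f|T_i-f_i|^p\Big)^{1/p}\asymp\rho_p(V).$$

(ii) *For nondecreasing $f$ with $f_n-f_1\le V$, the untruncated MLE satisfies*

$$\Big(\frac1n\sum_{i=1}^nE_f|\hat f_i-f_i|^p\Big)^{1/p}\le24\,\rho_p(V+h_p^*).$$

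**PROOF.** (i) By Theorem 5.1, it suffices to evaluate the supremum of

$$\frac1n\sum_jn_jh_j^p\,e^{-n_jH(h_j)}$$

over positive integers $n_j$ with $\sum_jn_j\le n$ and heights with $\sum_jh_j\le V$.

For the upper bound, suppose that $z\equiv n_jH(h_j)$ is finite and exceeds $p$. Replace $h_j$ by $ph_j/z$, noting that $h_j^pe^{-z}\le(ph_j/z)^p$. By (2.1), we may thus drop the exponential factors and assume that $n_jH(h_j)\le p$ for all $j$. The sum is then at most

$$\rho_p^p(V)\sum_j\Big\{\frac{n_j}n+\frac{n_jh_jH(h_j)}{pV}\Big\}\le2\rho_p^p(V).$$

For the lower bound, fix $h$ as in (5.2). Use $\lfloor V/h\rfloor\wedge\lfloor n/m\rfloor$ intervals of height $h$ and length $m\equiv n\wedge\lfloor p/H(h)\rfloor$. Their total length is at least $\frac14\min\{n,pV/(hH(h))\}$. So the supremum is at least $e^{-p}\rho_p^p(V)/4$.

(ii) Put $v\equiv A_p-f$. By (4.4), (4.6) and (2.1),

$$P\{\hat f_i-f_i\ge zv_i\}\le e^{-\mathcal E(i,f_i+zv_i)}\le e^{-pz},\qquad z\ge1.$$

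Hence $E(\hat f_i-f_i)_+^p\le2v_i^p$.

Now use the cells of $A_p$, and put $d_i\equiv a_k-f_i$ on $I_k$. Then $v\le2d$ and $\sum_{i\in I_k}H(d_i)\le p$. By (4.2), $\sum_kd_{s_k}\le2V'$, where $V'\equiv V+h_p^*$. It follows that

$$\sum_id_iH(d_i)\le2pV',\qquad\text{and hence}\qquad\frac1n\sum_id_i^p\le3\rho_p^p(V').$$

The negative part is treated in the same way. The $p$th power of the risk is therefore at most $12\{2\rho_p(V')\}^p$. $\square$

**REMARK 5.1.** Fix $p$ and $V$. For normal or Laplace errors, $H(h)$ is of order $h^2$ near zero, and the rate is $n^{-1/\max(p,3)}$. For uniform or exponential errors, $H(h)$ is of order $h$, and the rate is $n^{-1/\max(p,2)}$.

In particular, for $N(0,\sigma^2)$ errors and $f_n-f_1\le V$, the LSE satisfies

$$\frac1n\sum_{i=1}^nE_f|\hat f_i-f_i|^3\le C\,\frac{\sigma^2(V+\sigma)}n$$

with a universal $C$. As in Remark 2.2, this extends to independent sub-Gaussian errors. For such errors, the factor $\log n$ in Zhang's (2002) bound at $p=3$ is therefore unnecessary. His bounds also cover heavy-tailed and dependent errors, which ours do not.

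## APPENDIX

In the following lemmas, $\|\cdot\|$ is a monotone norm and $\ell_\gamma$ is as in (2.3).

**LEMMA A.1.** *Let $u\ge0$ be fixed and let $U\ge0$ be random, with $P\{U_i\ge u_i\}\ge\delta>0$ for every $i$. Then*

$$P\{\|U\|\ge\delta\|u\|/2\}\ge\delta/2,\qquad E\ell_\gamma(U)\ge\ell_{\gamma\delta}(u).$$

**PROOF.** Let $U_i'\equiv u_i\mathbf 1\{U_i\ge u_i\}$. Then $\|U'\|\le\|U\|\wedge\|u\|$ and $E\|U'\|\ge\|EU'\|\ge\delta\|u\|$. These facts give the first inequality. For the second, use $L_i(U_i)\ge L_i(u_i)\mathbf 1\{U_i\ge u_i\}$ and apply Jensen's inequality to $\Psi$. $\square$

The next lemma is a form of Assouad's (1983) lemma that retains the joint law of the errors.

**LEMMA A.2.** *For any cube, let $\omega$ be uniform on $\{0,1\}^m$ and let the data have law $P_{g_\omega}$. Then, for every estimator $T$ and every $t>0$,*

$$P\{\|T-g_\omega\|\ge t/8\}\ge\tfrac18P\{\|S\|\ge t\},\qquad E\ell_1(T-g_\omega)\ge E\ell_{1/4}(S/2).$$

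**PROOF.** Draw $\omega'$ from the posterior, independently of $\omega$ given the data. Then $T-g_{\omega'}$ has the same law as $T-g_\omega$. Since the $\Delta_k$ have disjoint supports, the events $\{\omega_k\ne\omega_k'\}$ are independent.

Let $q_0$ and $q_1$ be the two possible densities of the observations on the interval of $\Delta_k$. By the Cauchy–Schwarz inequality,

$$P\{\omega_k\ne\omega_k'\}=\int\frac{q_0q_1}{q_0+q_1}\ge\frac12\Big(\int\sqrt{q_0q_1}\Big)^2\ge\frac12e^{-x_k}.$$

Thus $U\equiv|g_\omega-g_{\omega'}|$ satisfies $U\succeq\sum_k\xi_kB_k|\Delta_k|$, where the $\xi_k$ are further independent Bernoulli$(1/2)$ variables. Lemma A.1, applied conditionally on the $B_k$, gives

$$P\{\|U\|\ge t/4\}\ge\tfrac14P\{\|S\|\ge t\},\qquad E\ell_{1/2}(U/2)\ge E\ell_{1/4}(S/2).$$

The first assertion now follows from the triangle inequality. The second follows from (3.2), since $U/2\le|T-g_\omega|\vee|T-g_{\omega'}|$. $\square$

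The last lemma replaces a cube by one whose diameter is comparable to the errors that it forces. Its squaring step is familiar from threshold arguments for random sets [Bollobás and Thomason (1987)].

**LEMMA A.3.** *Assume* (C). *Suppose that a cube satisfies $P\{\|S\|\ge t\}\ge w$, where $t>0$ and $0<w\le1/2$. Then there is a cube with the same base and with diameter at most $2t$, whose error vector $S'$ satisfies $P\{\|S'\|\ge t/2\}\ge w/2$.*

**PROOF.** For $0<\gamma\le1$, let $S_\gamma$ be defined like $S$, with Bernoulli means $e^{-\gamma x_k}$. Put $G(\gamma)\equiv P\{\|S_\gamma\|\ge t/\gamma\}$. Then $G(1)\ge w$, and $G(\gamma)=0$ for all small $\gamma$. Choose $\gamma$ so that $2\gamma$ is the smallest of $1,\frac12,\frac14,\dots$ with $G(2\gamma)\ge w$.

The vector $S_\gamma$ has the law of the minimum of two independent copies of $S_{\gamma/2}$. Hence

$$P\{\|S_\gamma\|\ge2t/\gamma\}\le G(\gamma/2)^2\le w/2.$$

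Construct $S_{2\gamma}$ from $S_\gamma$ by retaining its $k$th term with probability $e^{-\gamma x_k}$, independently. With probability at least $w/2$, both $\|S_\gamma\|<2t/\gamma$ and $\|S_{2\gamma}\|\ge t/(2\gamma)$ hold.

Therefore there is a value $Q$ of the set of terms present in $S_\gamma$ for which the first inequality holds and the second has conditional probability at least $w/2$. Take the vectors $\gamma\Delta_k$, $k\in Q$, with the original base and costs $\gamma x_k$. By the convexity of $K$ and (2.1), they form a cube. Its diameter is at most $2t$, and its error vector has the conditional law of $\gamma S_{2\gamma}$ given $Q$. $\square$

## REFERENCES

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

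BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

BIRGÉ, L. (1989). The Grenander estimator: A nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

BOLLOBÁS, B. and THOMASON, A. (1987). Threshold functions. *Combinatorica* **7** 35–38.

CAI, T. T., LOW, M. G. and ZHAO, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

CATOR, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735.

CHATTERJEE, S., GUNTUBOYINA, A. and SEN, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* **43** 1774–1800.

DUROT, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

DUROT, C., KULIKOV, V. N. and LOPUHAÄ, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

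GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

LEE, C.-I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* **16** 751–758.

MEYER, M. and WOODROOFE, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SHANG, Z. (2026). On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

VAN DE GEER, S. (1990). Estimating a regression function. *Ann. Statist.* **18** 907–924.

YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.

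ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
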